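# A DIRECT PROOF OF NECESSARY CONDITIONS FOR LINEAR PROBLEMS WITH NONREGULAR MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** De Pinho, Ferreira and Fontes obtained necessary conditions, with measures among the multipliers, for weak minimizers of a linear control problem with mixed constraints. The constraints have constant coefficients, are all active, and have a nonzero control matrix of deficient rank. The dynamics has integrable coefficients, the endpoint cost is locally Lipschitz and the endpoint set is closed. We give a short, self-contained proof of their theorem under the same hypotheses. It uses no maximum principle and no subdifferential calculus. Its ingredients are a quadratic penalty in finite dimensions, one separation and one integration by parts.

**Keywords:** Optimal control, mixed constraints, measure multipliers, limiting normal cone.

## 1. INTRODUCTION

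This note concerns the problem

$$
(L)\quad\begin{cases}
\text{Minimize } l(x(0),x(1))\\
\text{subject to}\\
\quad \dot x(t)=A(t)x(t)+B(t)u(t) & \text{a.e.}\\
\quad Dx(t)+Eu(t)\le 0 & \text{a.e.}\\
\quad (x(0),x(1))\in C
\end{cases}
$$

on $[0,1]$, with state $x(t)\in\mathbb R^n$, control $u(t)\in\mathbb R^k$ and constant matrices $D\in\mathbb R^{m\times n}$, $E\in\mathbb R^{m\times k}$.

If the rows of $E$ are dependent, the mixed constraints may conceal pure state constraints, and measures are then to be expected among the multipliers. De Pinho, Ferreira and Fontes made this precise, for a weak minimizer along which all the constraints are active, in Theorem 3.1 of the paper cited below as (PFF). They use a singular value decomposition to pass to an auxiliary problem with pure state constraints. To that problem they apply a vector-valued version of the nonsmooth necessary conditions of (de Pinho *et al.*, 2005), which carry the analytic weight of the proof. General results on mixed and pure state constraints, such as those of (Boccia *et al.*, 2016), also rest on a nonsmooth theory of necessary conditions.

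Nonregular constraints have since been studied in other settings. Finitely additive multipliers appear in (Becerril and de Pinho, 2021), and their degeneracy is examined in (Becerril and Cortez, 2026). Conditions with measures are proved in (Dmitruk and Osmolovskii, 2022) for smooth data, one mixed constraint and free endpoints. Convex problems under a Slater-type condition are treated in (Becerril and Hermosilla, 2022). In (L), by contrast, $l$ and $C$ may be both nonsmooth and nonconvex, and no qualification is imposed.

Our aim is to prove the theorem of (PFF) from first principles. All the nonsmoothness and nonconvexity of (L) lie in the endpoint space $\mathbb R^{2n}$, and the endpoints allowed by the linear constraints form a convex set. We therefore find the endpoint multiplier first, in finite dimensions. What remains is linear, and a single separation gives the measures. No auxiliary control problem, variational principle, weak compactness argument or limit of measures is needed.

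The tools are classical. The penalty argument follows (McShane, 1973) and, for limiting normals, (Mordukhovich, 1976). Gluing multipliers by the finite intersection property is a device of Dubovitskii and Milyutin; see (Dmitruk and Osmolovskii, 2014). Obtaining measures by separation goes back to (Dubovitskii and Milyutin, 1965). The theorem, and the idea of holding the independent constraints at equality to expose a state constraint, belong to (PFF). The contribution here is the arrangement of these tools into a short complete proof.

Section 2 fixes the definitions and records the separation statement. Section 3 states the theorem, and Section 4 proves it.

## 2. PRELIMINARIES

The Euclidean norm is $|\cdot|$, and inequalities between vectors are componentwise. States and controls are columns, and the multipliers $p,\pi,r$ are rows. For an arc $y$ we write $\Gamma y=(y(0),y(1))$.

A *process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, that satisfies the constraints of (L). A process $(\bar x,\bar u)$ is a *weak minimizer* if, for some $\varepsilon>0$, it has least cost among the processes with $|x-\bar x|\le\varepsilon$ and $|u-\bar u|\le\varepsilon$ a.e.

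From nonsmooth analysis we need only the definitions (Vinter, 2000, Chapter 4). Let $C$ be closed and let $l$ be Lipschitz near $\bar z\in C$. A vector $\alpha$ is a *proximal subgradient* of $l$ at $a$, and $\beta$ is a *proximal normal* to $C$ at $c\in C$, if for some $\sigma\ge0$, respectively,

$$
\begin{aligned}
l(a')-l(a)&\ge\alpha\cdot(a'-a)-\sigma|a'-a|^2 &&\text{for all $a'$ near $a$},\\
\beta\cdot(c'-c)&\le\sigma|c'-c|^2 &&\text{for all } c'\in C.
\end{aligned}
$$

The *limiting subdifferential* $\partial l(\bar z)$ and the *limiting normal cone* $N_C(\bar z)$ consist of the limits of such vectors as $a\to\bar z$ and $c\to\bar z$. Proximal subgradients near $\bar z$ are bounded by the Lipschitz constant. Thus $\partial l(\bar z)$ is compact and $N_C(\bar z)$ is a closed cone.

For a tuple $\mu=(\mu_1,\dots,\mu_N)$ of Radon measures and $\phi\in C([0,1];\mathbb R^N)$, put $\langle\mu,\phi\rangle=\sum_j\int_{[0,1]}\phi_j\,d\mu_j$. We use the Hahn–Banach and Riesz theorems in the following form.

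**Theorem 2.1.** Let $V$ be a linear subspace of $\mathbb R\times C([0,1];\mathbb R^N)$ disjoint from

$$\Omega=\{(s,\phi): s<0,\ \phi_j(t)<0\text{ for all } j,t\}.$$

Then there are $\theta\ge0$ and nonnegative Radon measures $\mu_1,\dots,\mu_N$, with $(\theta,\mu)\neq0$, such that $\theta s+\langle\mu,\phi\rangle=0$ for all $(s,\phi)\in V$.

**Proof.** The set $\Omega$ is nonempty, open and convex, so some continuous linear functional vanishes on $V$ and is negative on $\Omega$ (Rudin, 1991, Theorem 3.4). By continuity it is nonnegative on nonnegative pairs. The Riesz theorem (Rudin, 1987, Theorem 2.14) gives it the stated form. □

## 3. MAIN RESULT

Let $(\bar x,\bar u)$ be a process and put $\bar z=\Gamma\bar x$. The hypotheses and their labels are those of (PFF), where we read the misprints "$1\ge m_e$" and "$D\in\mathcal M_{m\times k}$" as $1\le m_e$ and $D\in\mathbb R^{m\times n}$.

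**H2.** $C$ is closed and $l$ is Lipschitz near $\bar z$.

**AH1.** All the constraints are active: $D\bar x(t)+E\bar u(t)=0$ a.e.

**AH2.** $E=\begin{bmatrix}E_e\\E_s\end{bmatrix}$, where $E_e\in\mathbb R^{m_e\times k}$ has rank $m_e$, $1\le m_e<m$, and $E_s=-QE_e$ for some matrix $Q$.

**AH3.** $A$ and $B$ are integrable.

Split $D$ into blocks $D_e$, $D_s$ in the same way as $E$. Set $\hat D=QD_e+D_s$, and let $\hat d_1,\dots,\hat d_{m-m_e}$ be its rows.

**Theorem 3.1** (PFF). Let $(\bar x,\bar u)$ be a weak minimizer for (L), and assume H2 and AH1–AH3. Then there are an absolutely continuous $p:[0,1]\to\mathbb R^n$, an integrable $r:[0,1]\to\mathbb R^{m_e}$, nonnegative Radon measures $\mu_1,\dots,\mu_{m-m_e}$ and $\lambda\ge0$ such that

i. $\ \sum_j\mu_j([0,1])+\|p\|_\infty+\lambda>0$,

ii. $\ -\dot p(t)=\pi(t)A(t)+r(t)D_e$ a.e.,

iii. $\ 0=\pi(t)B(t)+r(t)E_e$ a.e.,

iv. $\ (p(0),-\pi(1))\in\lambda\,\partial l(\bar z)+N_C(\bar z)$,

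v. $\ \operatorname{supp}\mu_j\subset\{t:\hat d_j\bar x(t)=0\}$ for each $j$.

Here $\pi=p+q$, with

$$
q(t)=\sum_j\mu_j([0,t))\,\hat d_j\quad(0\le t<1),\qquad q(1)=\sum_j\mu_j([0,1])\,\hat d_j. \tag{1}
$$

The assumption $k\ge m$ made in (PFF) is not needed. The remark after the proof shows that AH1 is needed only for the first $m_e$ constraints.

## 4. PROOF OF MAIN RESULT

We begin with a finite-dimensional multiplier rule. It is well known when the set $K$ below is closed. Dispensing with closedness spares us any compactness argument for trajectories.

**Proposition 4.1.** Assume H2. Let $K\subset\mathbb R^{2n}$ be any convex set such that $\bar z$ minimizes $l$ over $C\cap K$. Then there are

$$\lambda_0\ge0,\qquad \alpha\in\partial l(\bar z),\qquad \beta\in N_C(\bar z),\qquad\text{with } \lambda_0+|\beta|=1, \tag{2}$$

such that

$$(\lambda_0\alpha+\beta)\cdot(z-\bar z)\ge0\quad\text{for all } z\in K. \tag{3}$$

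**Proof.** We may take $\bar z=0$ and $l(0)=0$. The triples satisfying (2) form a compact set, and each $z\in K$ imposes a closed condition on them. By the finite intersection property it suffices to treat finitely many points $z$. Replacing $K$ by the convex hull of these points and $0$, we may assume that $K$ is compact.

Let $U$ be a closed ball about $0$ on which $l$ is Lipschitz. For $i=1,2,\dots$ let $(a_i,c_i,z_i)$ minimize the continuous, coercive function

$$l(a)+|z|^2+i|z-a|^2+i|z-c|^2\qquad\text{over } (a,c,z)\in U\times C\times K.$$

The minimum is at most $0$, the value at the origin. Since $l$ is bounded on $U$, both $z_i-a_i$ and $z_i-c_i$ tend to $0$. Any cluster point $z$ of $(z_i)$ therefore lies in $U\cap C\cap K$ and satisfies $l(z)+|z|^2\le0$. As $l\ge0$ on $C\cap K$, this forces $z=0$. Hence $a_i,c_i,z_i\to0$, and $a_i$ is interior to $U$ for large $i$.

Put $\alpha_i=2i(z_i-a_i)$ and $\beta_i=2i(z_i-c_i)$. Minimality in $a$ says that $\alpha_i$ is a proximal subgradient of $l$ at $a_i$, and minimality in $c$ says that $\beta_i$ is a proximal normal to $C$ at $c_i$, both with $\sigma=i$. Minimality in $z$ over the convex set $K$ gives

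$$(2z_i+\alpha_i+\beta_i)\cdot(z-z_i)\ge0\quad\text{for all } z\in K.$$

Multiply this by $\lambda_i=1/(1+|\beta_i|)$. The triples $(\lambda_i,\alpha_i,\lambda_i\beta_i)$ are bounded, and any of their cluster points satisfies (2) and (3). □

We now prove Theorem 3.1.

**Step 1: the endpoint multiplier.** Let $Y$ be the linear space of pairs $(y,v)$, with $y$ absolutely continuous and $v$ measurable and essentially bounded, such that

$$\dot y=Ay+Bv,\qquad D_ey+E_ev=0\qquad\text{a.e.}$$

For such a pair, AH2 gives $D_sy+E_sv=D_sy-QE_ev=\hat Dy$. So if $\hat Dy\le0$ on $[0,1]$, then $(\bar x+y,\bar u+v)$ satisfies the dynamics and the mixed constraints. Consequently $\bar z$ minimizes $l$ over $C\cap K$, where $K$ is the convex set

$$K=\{\bar z+\Gamma y:\ (y,v)\in Y,\ \hat Dy\le0,\ \|y\|_\infty\le\varepsilon,\ \|v\|_\infty\le\varepsilon\}.$$

Take $\lambda_0,\alpha,\beta$ from Proposition 4.1 and put $\eta=\lambda_0\alpha+\beta$. Scaling $(y,v)$ removes the two norm bounds, so

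$$\eta\cdot\Gamma y\ge0\quad\text{whenever } (y,v)\in Y \text{ and } \hat Dy\le0. \tag{4}$$

**Step 2: the measures.** By (4), Theorem 2.1 applies to $V=\{(\eta\cdot\Gamma y,\hat Dy):(y,v)\in Y\}$ and yields a nonnegative pair $(\theta,\mu)\ne0$. Set $\lambda=\theta\lambda_0$ and write $\theta\eta=(\xi_0,\xi_1)$ as a pair of rows. Then

$$(\xi_0,\xi_1)=\lambda\alpha+\theta\beta\in\lambda\,\partial l(\bar z)+N_C(\bar z), \tag{5}$$

$$\xi_0y(0)+\xi_1y(1)+\langle\mu,\hat Dy\rangle=0\quad\text{for all } (y,v)\in Y. \tag{6}$$

Condition (v) is automatic. Indeed, AH1 and AH2 give $\hat D\bar x=Q(D_e\bar x+E_e\bar u)+(D_s\bar x+E_s\bar u)=0$ a.e., and hence everywhere by continuity.

**Step 3: the adjoint arc.** Let $R=E_e^T(E_eE_e^T)^{-1}$, so that $E_eR=I$, and let $F=A-BRD_e$, which is integrable. Define the bounded function $q$ by (1), and let $p$ solve the linear equation

$$-\dot p=(p+q)F,\qquad p(1)=-\xi_1-q(1).$$

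Put $\pi=p+q$ and $r=-\pi BR$. Then $r$ is integrable, (ii) holds, and $-\pi(1)=\xi_1$. For (iii) and (iv), it remains to show that $p(0)=\xi_0$ and that

$$g:=\pi B+rE_e=\pi B(I-RE_e)$$

vanishes a.e.

For absolutely continuous $y$, Fubini's theorem gives

$$q(1)y(1)-\langle\mu,\hat Dy\rangle=\sum_j\int_{[0,1]}\hat d_j\Big(\int_\tau^1\dot y\,dt\Big)\mu_j(d\tau)=\int_0^1q\dot y\,dt.$$

Adding the product rule for $py$, we get

$$\pi(1)y(1)-p(0)y(0)-\langle\mu,\hat Dy\rangle=\int_0^1(\dot py+\pi\dot y)\,dt.$$

Now let $(y,v)\in Y$. By (ii), the integrand equals $\pi Bv-rD_ey=gv$. Using (6) and $\pi(1)=-\xi_1$ on the left side, we obtain

$$(\xi_0-p(0))\,y(0)=\int_0^1gv\,dt. \tag{7}$$

One choice of $(y,v)$ suffices. From $g=\pi B(I-RE_e)$ we have $gE_e^T=0$, and so $gR=0$. Put $w=-g^T/(1+|g|)$, which is bounded and satisfies $E_ew=0$. Define $(y,v)$ by

$$\dot y=Fy+Bw,\qquad y(0)=(\xi_0-p(0))^T,\qquad v=w-RD_ey.$$

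Then $(y,v)\in Y$ and $gv=gw$, so (7) reads

$$|\xi_0-p(0)|^2=-\int_0^1\frac{|g|^2}{1+|g|}\,dt.$$

Both sides must vanish. This proves (iii) and, by (5), also (iv).

Finally, suppose that $\mu=0$ and $\lambda=0$. Then $\theta>0$, so $\lambda_0=0$ and $|\beta|=1$. Since $q=0$, we have $(p(0),-p(1))=\theta\beta\ne0$. Hence (i) holds. □

**Remark.** The theorem remains true if AH1 is weakened to $D_e\bar x+E_e\bar u=0$ a.e. In that case $\hat D\bar x\le0$ on $[0,1]$, and Step 1 holds with $\hat D(\bar x+y)\le0$ in place of $\hat Dy\le0$. In Step 2 take

$$V=\{(\eta\cdot\Gamma y,\ \hat D(y+\kappa\bar x)):\ (y,v)\in Y,\ \kappa\in\mathbb R\}.$$

This subspace misses $\Omega$: if $\hat D(y+\kappa\bar x)<0$, the modified (4) applies to $y/\kappa$ when $\kappa>0$, and to $y$ when $\kappa\le0$. Taking $\kappa=0$ gives (6). Taking $(y,v)=0$ and $\kappa=1$ gives $\langle\mu,\hat D\bar x\rangle=0$, which implies (v). Step 3 is unchanged.

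## 5. REFERENCES

Becerril, J. A. and K. L. Cortez (2026). Nondegeneracy conditions for control problems with nonregular mixed constraints. arXiv:2608.13834.

Becerril, J. A. and M. d. R. de Pinho (2021). Optimal control with nonregular mixed constraints: an optimization approach. *SIAM J. Control Optim.* **59**.

Becerril, J. A. and C. Hermosilla (2022). Optimality conditions for linear-convex optimal control problems with mixed constraints. *J. Optim. Theory Appl.* **194**.

Boccia, A., M. d. R. de Pinho and R. B. Vinter (2016). Optimal control problems with mixed and pure state constraints. *SIAM J. Control Optim.* **54**.

de Pinho, M. d. R., M. M. A. Ferreira and F. A. C. C. Fontes (2005). Unmaximized inclusion necessary conditions for nonconvex constrained optimal control problems. *ESAIM Control Optim. Calc. Var.* **11**, 614–632.

de Pinho, M. d. R., M. M. A. Ferreira and F. A. C. C. Fontes (PFF). *Optimal control problems with nonregular mixed constraints.*

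Dmitruk, A. V. and N. P. Osmolovskii (2014). On the proof of Pontryagin's maximum principle by means of needle variations. arXiv:1412.2363.

Dmitruk, A. V. and N. P. Osmolovskii (2022). Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707.

Dubovitskii, A. Ya. and A. A. Milyutin (1965). Extremum problems in the presence of restrictions. *USSR Comput. Math. Math. Phys.* **5**(3), 1–80.

McShane, E. J. (1973). The Lagrange multiplier rule. *Amer. Math. Monthly* **80**, 922–925.

Mordukhovich, B. S. (1976). Maximum principle in the problem of time optimal response with nonsmooth constraints. *J. Appl. Math. Mech.* **40**, 960–969.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

Rudin, W. (1991). *Functional Analysis*, 2nd ed. McGraw-Hill, New York.

Vinter, R. B. (2000). *Optimal Control*. Birkhäuser, Boston.
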